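# Influence Maximization Below the Stop-and-Stare Threshold and Beyond 1−1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence Maximization (IM) is usually solved by sampling reverse reachable (RR) sets. Nguyen, Thai and Dinh proved that their algorithm D-SSA finds a $(1-1/e-\epsilon)$-approximation from a number of RR sets within a constant factor of the *type-2 minimum threshold*. That threshold grows at least as fast as $\epsilon^{-2}$. We show when this dependence can be removed.

Our main result concerns the Linear Threshold model on acyclic networks. For every budget $k$, a polynomial-time algorithm attains the ratio $1-1/e+1/\mathrm{polylog}(n)$ from $\tilde O(kn/\mathrm{OPT}_k)$ RR sets. It rounds a new semidefinite relaxation.

On arbitrary networks, under both standard models, we give a stopping rule that keeps both guarantees of D-SSA. For 99% of the budgets in any range $[K,2K]$, its sample bound does not depend on $\epsilon$. Under the Independent Cascade model the remaining budgets cannot be included unless NP = RP.

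## 1. Introduction

A viral marketing campaign gives a product to a few users and relies on them to spread it. Choosing the best $k$ users in an $n$-node network is the IM problem. Kempe et al. [2] formulated it for the *Independent Cascade* (IC) and *Linear Threshold* (LT) models. The leading algorithms follow Borgs et al. [3]: they sample RR sets and cover as many as possible greedily.

Let $\mathrm{OPT}_k$ be the optimal influence and $\delta$ the allowed failure probability. Put
$$d_k=k\ln\frac{en}{k}+\ln\frac1\delta,\qquad N_k=\frac{n\,d_k}{\mathrm{OPT}_k}.$$
The standard number of RR sets for the ratio $1-1/e-\epsilon$ is $O(N_k/\epsilon^2)$ [4, 6, 8]. Nguyen, Thai and Dinh [1] replaced this worst-case bound by an instance-specific one, the type-2 minimum threshold $N^{(2)}_{min}(\epsilon,\delta)$. They proved that D-SSA meets it up to a constant factor.

The type-2 threshold counts the samples needed to *estimate* influence within relative error about $\epsilon$. Such accuracy is needed only if the optimization step has no room to spare above $1-1/e$. In the worst case greedy has room of order $1/k$, which gives the ratio $1-1/e$ from $O(k^2N_k)$ samples. We find much more room. Our contributions are the following.

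- **A better ratio from nearly the fewest samples (Theorem 2).** On every acyclic LT network and for every budget, we attain the ratio $1-1/e+\Omega(\log^{-25}n)$ in polynomial time from $O(N_k\log^{50}n)$ RR sets. To our knowledge, all earlier worst-case surpluses over $1-1/e$ for this class were polynomially small in $n$.
- **A stronger sample bound on all networks (Theorem 1).** Under IC and LT, one stopping rule has the approximation guarantee and the $O(N^{(2)}_{min})$ bound of D-SSA. For all but $\theta K$ of the budgets in $[K,2K]$, it also stops within $O(N_k/(\epsilon+\theta)^2)$ samples. The value $\epsilon=0$ is allowed.
- **A barrier (Theorem 3).** Unless NP = RP, no polynomial-time sampling algorithm achieves the bound $O(N_k)$ for all budgets and all $\epsilon$ under IC, even on acyclic networks.

These results have limits. We do not improve the worst-budget bound for IC, or for LT with cycles. The algorithm of Theorem 2 is polynomial but not nearly linear, and we have not optimized its exponents.

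**Related works.** Huang et al. [5] identified gaps in the conference version of [1], and we refer throughout to the revised version. OPIM-C [6] stops by comparing a validation estimate with an upper bound read off the greedy run. Our Algorithm 1 is a simplified OPIM-C, so the contribution there is the analysis. Rubinstein and Zhao [14] showed that greedy beats $1-1/e$ on average over perturbed budgets. Lemma 2 adapts their idea to a certificate that can be computed from samples. Recently Seddighin [7] and Zhang [8] removed the factor $k$ from the running time of IM. Their ratio remains $1-1/e-\epsilon$.

Under IC, a constant surplus over $1-1/e$ is NP-hard [2, 9], although greedy has one on undirected graphs [10]. Under LT, the greedy ratio is exactly $1-(1-1/k)^k$ on directed graphs, and it exceeds this by at most $O(k^{-0.2})$ on undirected ones [11]. Pipage rounding [13] gives a surplus of order $1/h$ when RR sets have at most $h$ nodes. Liu and Tao [12] proved that LT is APX-hard on acyclic networks. Blanc et al. [15] derived tradeoffs between samples and time from NP-hardness in learning theory.

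**Organization.** Sections 2 and 3 fix the models and the sampling framework. Section 4 treats general networks and Section 5 treats acyclic LT networks. Section 6 gives the barrier and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Models and Problem Definition

A network is a directed graph $G=(V,E,w)$ with $n\ge2$ nodes and weights $w(u,v)\in[0,1]$. We use the live-edge form of the two models [2].

- *IC model.* Each edge $(u,v)$ is live independently with probability $w(u,v)$.
- *LT model.* Each node $v$ independently makes at most one incoming edge live, choosing $(u,v)$ with probability $w(u,v)$. Here $\sum_u w(u,v)\le1$.

The influence $\mathbb I(S)$ is the expected number of nodes reachable from $S$ along live edges. IM asks for a set of at most $k$ nodes with maximum influence. We write $S_k^*$ for an optimal set, $f=\mathbb I/n$, and $\mu_k=\mathrm{OPT}_k/n\ge k/n$. Throughout, $\delta\le1/2$.

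## 3. RIS Framework and Thresholds

### 3.1 Preliminaries

In reverse influence sampling (RIS), an RR set $R$ consists of the nodes that reach a uniformly random source along live edges. It satisfies $f(S)=\Pr[R\cap S\neq\emptyset]$ [3]. For a collection $\mathcal R$ of RR sets, $\mathrm{Cov}_{\mathcal R}(S)$ is the number that meet $S$. There are at most $(en/k)^k$ sets of size at most $k$. The quantity $d_k$ increases with $k$, and $d_k\geq\ln(en/\delta)$.

**Lemma 1.** *Let $Z\ge0$ satisfy $\mathbb E e^{\lambda Z}\le\exp(m(e^\lambda-1))$ for all real $\lambda$, as a binomial variable of mean $m$ does. Each of the events $\sqrt Z>\sqrt m+\sqrt{2a}$ and $\sqrt Z<\sqrt m-\sqrt{2a}$ has probability at most $e^{-a}$.*

*Proof.* The hypothesis gives the Chernoff bounds $\Pr[Z\ge m+u]\le e^{-u^2/(2m+2u/3)}$ and $\Pr[Z\le m-u]\le e^{-u^2/(2m)}$. Take $u=2\sqrt{2am}+2a$ in the first. The second event is empty unless $m>2a$, and then it implies $Z\le m-\sqrt{2am}$. ∎

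### 3.2 The Type-2 Minimum Threshold

Let $\hat S_k$ be the greedy solution on $N$ independent RR sets $\mathcal R$.

**Definition 1** ([1]). $N^{(2)}_{min}(\epsilon,\delta)$ is the least $T_2$ with the following property. There are $\epsilon_a>0$ and $\epsilon_b,\delta_a,\delta_b\in(0,1)$ with $(1-\frac1e)\frac{\epsilon_a+\epsilon_b}{1+\epsilon_a}=\epsilon$ and $\delta_a+\delta_b=\delta$ such that, for all $N\ge T_2$,
$$\Pr[\mathrm{Cov}_{\mathcal R}(\hat S_k)>(1+\epsilon_a)Nf(\hat S_k)]\le\delta_a,\qquad \Pr[\mathrm{Cov}_{\mathcal R}(S^*_k)<(1-\epsilon_b)N\mu_k]\le\delta_b. \tag{1}$$

The main theorem of [1] has two parts. First, D-SSA returns a $(1-1/e-\epsilon)$-approximation with probability at least $1-\delta$. Second, it stops within $O(N^{(2)}_{min})$ samples with probability at least $1-2\delta$. The second part assumes the *range conditions*: $\mathrm{OPT}_k\le n/2$, $0<\epsilon\le1/4$, and $1/\delta=\Omega(n)$ with $n$ large.

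## 4. Stop-and-Stare with a Greedy Certificate

### 4.1 The Algorithm

Let $F_i$ be the coverage of the first $i$ greedy choices, with ties broken in a fixed order. By submodularity, no set of $k$ nodes covers more than
$$U_k=\min_{0\le i<k}\big(F_i+k(F_{i+1}-F_i)\big).$$
The definition gives
$$U_k-F_{i+1}\le(1-1/k)(U_k-F_i)\quad(0\le i<k),\qquad\text{so}\qquad F_k\ge\big(1-(1-1/k)^k\big)U_k. \tag{2}$$
Let $0\le\epsilon<1-1/e$ and $\alpha=1-1/e-\epsilon$.

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. Put $N=2^t$ and $b_t=\sqrt{2\ln(4t^2/\delta)}$. Let $\mathcal R$ be the first $N$ RR sets of the stream, and $\mathcal R'$ the next $N$.
> 2. Run greedy on $\mathcal R$ to obtain $\hat S_k$ and $U_k$.
> 3. If $\sqrt{\mathrm{Cov}_{\mathcal R'}(\hat S_k)}-b_t\ge\sqrt\alpha\,(\sqrt{U_k}+b_t)$, return $\hat S_k$.

As in D-SSA, an iteration takes time linear in $n$ and the total size of its RR sets.

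### 4.2 Theoretical Analysis

The certified ratio $F_k/U_k$ is close to $1-1/e$ only if the greedy gains decay at rate about $1/k$. One run cannot decay at two different rates.

**Lemma 2.** *There is an absolute constant $c_0>0$ with the following property. For every nonempty $\mathcal R$, every integer $1\le K\le n/2$ and every $\theta\in(0,1]$, at most $\theta K$ budgets $k\in[K,2K]$ satisfy $F_k\le(1-1/e+c_0\theta)U_k$.*

**Theorem 1.** *On every IC or LT network, Algorithm 1 has the following properties.*

*(a) With probability at least $1-\delta$ it returns a $(1-1/e-\epsilon)$-approximate solution.*

*(b) Under the range conditions, it stops within $O(N^{(2)}_{min}(\epsilon,\delta))$ samples with probability at least $1-2\delta$.*

*(c) Fix an integer $1\le K\le n/2$ and $\theta\in(0,1]$, and run the algorithm on one stream for every $k\in[K,2K]$. With probability at least $1-\delta$, for all but at most $\theta K$ of these budgets it stops within $O(N_k/(\epsilon+\theta)^2)$ samples.*

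Parts (a) and (b) are the guarantees of D-SSA, and part (c) is new. The algorithm is not told $K$ or $\theta$. With $\theta=0.01$, part (c) gives $O(N_k)$ samples for every $\epsilon$. By contrast, under the range conditions every network has $N^{(2)}_{min}=\Omega(\epsilon^{-2}\mu_k^{-1}\ln\frac1\delta)$; see (6) below.

## 5. Beyond 1−1/e on Acyclic LT Networks

An *acyclic chain* is a Markov chain $X_0,X_1,\dots$ on $V\cup\{\bot\}$ that starts in $V$, is absorbed at $\bot$, and has no cycle of transitions inside $V$. Let $R$ be the set of nodes of $V$ that it visits. Put $f(S)=\Pr[R\cap S\ne\emptyset]$ and $\mu=\max_{|S|\le k}f(S)\ge1/n$. For a vector $x$, write $x(R)=\sum_{v\in R}x_v$.

On an acyclic LT network, an RR set listed in order of discovery is such a walk. It starts at a uniform node and moves from $v$ to $u$ with probability $w(u,v)$.

Let $C_0$ be a sufficiently large absolute integer, and set
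$$\ell=\lceil\log_2n\rceil,\qquad L=2^\ell,\qquad Q=C_0\ell,\qquad \eta=Q^{-6},\qquad \gamma=Q^{-25}.$$
Note that $X_L=\bot$. The constants hidden in Lemmas 4–7 and their proofs do not depend on $C_0$.

**Theorem 2.** *For every acyclic LT network and every $k$, the following holds with probability at least $1-\delta$. Algorithm 2 draws $O(N_k\log^{50}n)$ RR sets, runs in time polynomial in $n$ and $\ln(1/\delta)$, and returns a set $\hat S$ of at most $k$ nodes with*
$$\mathbb I(\hat S)\ge\big(1-1/e+\gamma/2\big)\mathrm{OPT}_k,\qquad \gamma=\Omega(\log^{-25}n).$$

The algorithm sees the network only through RR sets. For such algorithms the factor $k$ in the sample bound is necessary. To see this, partition $V$ at random into $k$ out-stars of size $n/k\ge100$, so that $\mathrm{OPT}_k=n$. After $k/10$ samples at most $k/10$ centers have been seen, and each unseen node is a center with probability at most $2k/n$. Hence any output has expected influence at most $n/10+3k\le0.13n$.

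### 5.1 The Algorithm

> **Algorithm 2.**
> 1. Double the number of RR sets until greedy covers at least $\Lambda=Cd_k/\gamma^2$ of them, for a large constant $C$.
> 2. Form the *empirical chain*. Its start and transition probabilities are the observed frequencies, and unvisited nodes move to $\bot$.
> 3. Run Chain-Cover on this chain $\lceil\gamma^{-1}\ln(2/\delta)\rceil$ times. Return the set with the largest hitting probability in this chain.

> **Chain-Cover** (for an explicit acyclic chain).
> 1. Maximize $\Phi(x)=\mathbb E[1-e^{-x(R)}]$ over $x\ge0$ with $\sum_vx_v\le k$, to additive error $\gamma/n$.
> 2. Form $S_1$ by $k$ independent draws. Each gives $v$ with probability $x_v/k$, and no node with the remaining probability.
> 3. Put each $v$ in a set $A$ independently with probability $1-\gamma^{x_v}$. Let $W\supseteq A$ be the set of nodes from which the walk visits $A$ with probability at least $1-\eta/10$.
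> 4. Form the *restarted chain*: the walk from its first visit to $W$ onward, conditioned on visiting $W$. Solve the program of Section 5.2 for this chain, and round it as in Section 5.3 to get $S_2$. If $W$ is never visited, put $S_2=\emptyset$.
> 5. Return the better of $S_1$ and $S_2$.

Dynamic programming computes hitting probabilities, $\Phi$ and $\nabla\Phi$. The function $\Phi$ is the concave Poisson relaxation used in [16], so projected gradient ascent performs Step 1 in polynomial time.

**Lemma 3.** *Let $\hat f$ be the hitting probability in the empirical chain of $N$ independent walks, for a fixed $N$. Then $Z=N\hat f(S)$ satisfies the hypothesis of Lemma 1 with $m=Nf(S)$.*

Call a chain *nearly exact* if some set of at most $k$ nodes is visited exactly once with probability at least $1-\eta$. This is the only case in which independent rounding is not good enough.

**Lemma 4.** *Either $\mathbb Ef(S_1)\ge(1-1/e+2\gamma)\mu$, or the following holds with probability at least $0.99$ over $A$: the restarted chain is nearly exact, and $f(W)\ge0.99\mu$.*

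### 5.2 A Semidefinite Relaxation

The variables are:

- a vector $y\in[0,1]^V$ with $\sum_v y_v\le k$, extended by $y_\bot=0$;
- for each $v\in V\cup\{\bot\}$, a number $a_v\in[0,2]$ and a complex vector $\psi_v$ with $\|\psi_v\|\le1$.

With $\omega(p,q)=\mathrm{Im}\sum_j\bar p_jq_j$, define
$$T(u,v)=a_u-a_v+\omega(\psi_u,\psi_v),\qquad \rho(u,v)=\|\psi_u-\psi_v\|.$$
Think of $y_v$ as the time that the walk spends at $v$, and of $T(u,v)$ as a prediction of the travel time from $u$ to $v$. The function $T$ is antisymmetric. It is also almost additive on nearby nodes:
$$|T(c,u)+T(u,v)-T(c,v)|=|\omega(\psi_u-\psi_c,\psi_v-\psi_u)|\le\rho(c,u)\,\rho(u,v). \tag{3}$$
This is the area identity familiar from the Heisenberg group.

A *dyadic interval* is an interval $[i2^j,(i+1)2^j]\subseteq[0,L]$ with integers $i,j\ge0$. The cost of a walk is
$$\Xi=|1-T(X_0,X_L)|+\sum_{t<L}\xi_t,\qquad \xi_t=|y_{X_t}-T(X_t,X_{t+1})|+\sum_{t':\,[t,t']\text{ dyadic}}\rho(X_t,X_{t'})^2 .$$
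**The program minimizes $\mathbb E\,\Xi$.** The objective is convex and piecewise linear in $y$, $a$ and the Gram matrix of the $\psi_v$. Its coefficients are the computable probabilities $\Pr[X_t=u,X_{t'}=v]$. So this is a bounded semidefinite program of polynomial size, and we solve it to additive error $\eta$.

**Lemma 5.** *If the chain is nearly exact, the optimum is $O(\ell\eta)$.*

Write $y[t,t')=\sum_{t\le i<t'}y_{X_i}$ and $\xi[t,t')=\sum_{t\le i<t'}\xi_i$.

**Lemma 6.** *For every feasible solution, every walk and all $0\le t<t'\le L$,*
$$\rho(X_t,X_{t'})^2\le2\ell\,\xi[t,t'),\qquad |T(X_t,X_{t'})-y[t,t')|\le2\ell\,\xi[t,t').$$
*In particular $|y(R)-1|\le2\ell\,\Xi$.*

### 5.3 Rounding by Nested Clocks

If $T$ were exactly additive, we could seed the nodes that are occupied at one random time. Instead, (3) provides only local clocks, and a smaller cluster has a more accurate clock. We therefore choose the random time one digit at a time, using smaller clusters for each digit. Put
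$$s_j=Q^{-j},\qquad J=6+\lceil\log_Qn\rceil\le7\ell,\qquad \sigma=s_J,\qquad \lambda=\frac1{2\ell Q^3}.$$
Then $\sigma\le\eta/n$ and $1/\sigma\le Q^7n$.

We use the standard padded partitions [17, 18]. Given a pseudometric on $n$ points and $\Delta>0$, one can sample in polynomial time a partition into clusters of diameter at most $\Delta$, such that any fixed ball of radius $r$ is split with probability $O(\ell r/\Delta)$.

> **Clock-Rounding.**
> 1. Round each $y_v$ down to a multiple of $\sigma$. Give $v$ the *tokens* $(v,r)$ for $r=0,\sigma,\dots,y_v-\sigma$.
> 2. Independently for each level $j=0,\dots,J-1$, draw a padded partition of $(V,\rho)$ with $\Delta_j=\ell Q\sqrt{\lambda s_j}$ and an independent uniform shift $\zeta_j\in[0,s_j)$. Let $c_j(v)$ be the first node of the cluster of $v$. A token *passes* level $j$ if its clock
> $$\phi_j(v,r)=\big(T(c_j(v),v)+r+\zeta_j\big)\bmod s_j$$
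> lies in $[0,s_{j+1})$.
> 3. A token is *selected* if it passes every level. Let $S$ be the set of nodes with a selected token. If $|S|>k$, keep $k$ of them uniformly at random.

**Lemma 7.** *Given a feasible solution with $\mathbb E\,\Xi=O(\ell\eta)$, Clock-Rounding returns at most $k$ nodes whose expected hitting probability is at least $0.7$.*

### 5.4 Approximation Guarantee and Number of Samples

*Proof of Theorem 2.* Consider Chain-Cover on any acyclic chain. In the second case of Lemma 4, Lemmas 5 and 7 give $\mathbb Ef(S_2)\ge0.99^2\cdot0.7\mu>0.68\mu$. So in both cases its output has expected value at least $(1-1/e+2\gamma)\mu$. The value never exceeds $\mu$, so it is at least $(1-1/e+\gamma)\mu$ with probability at least $\gamma$. Hence, with probability at least $1-\delta/2$, Step 3 of Algorithm 2 attains the ratio $1-1/e+\gamma$ on the empirical chain.

Let $t^*$ be the least integer with $2^{t^*}\mu_k\ge8\Lambda$. Then $\ln t^*=O(d_k+\ln C)$. Apply Lemmas 1 and 3 with a union bound over all $N=2^t$ with $t\le t^*$ and all $|S|\le k$. With probability at least $1-\delta/2$, both $\sqrt{\mathrm{Cov}_{\mathcal R}(S)}$ and $\sqrt{N\hat f(S)}$ are always within $B=O(\sqrt{d_k+\ln C})$ of $\sqrt{Nf(S)}$. For large $C$ we have $B\le\gamma\sqrt\Lambda/20$.

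On this event $\mathrm{Cov}_{\mathcal R}(S_k^*)\ge4\Lambda$ at $t=t^*$. So Step 1 stops with $N\le16\Lambda/\mu_k=O(N_k/\gamma^2)$.

When it stops, $\sqrt{N\mu_k}\ge\sqrt\Lambda-B\ge\sqrt\Lambda/2$. Thus all sets of size at most $k$ satisfy $|\sqrt{\hat f}-\sqrt f|\le\gamma\sqrt{\mu_k}/10$, and hence $|\hat f-f|\le\gamma\mu_k/4$. Therefore
$$f(\hat S)\ge(1-1/e+\gamma)(1-\gamma/4)\mu_k-\gamma\mu_k/4\ge(1-1/e+\gamma/2)\mu_k.\qquad∎$$

## 6. A Barrier for the IC Model

By Lemma 1, exhaustive search on $O(N_k)$ RR sets attains the ratio $0.9$ for every budget. Efficient algorithms cannot even approach $1-1/e$ with so few.

**Theorem 3.** *For every constant $C\ge1$ there is a constant $\epsilon>0$ such that the following is impossible unless NP = RP. A randomized polynomial-time algorithm is given $V$, $k$ and access to the RR sets of an arbitrary acyclic IC network. With probability at least $1/2$, it draws at most $Ck\ln n\cdot n/\mathrm{OPT}_k$ of them and returns a $(1-1/e-\epsilon)$-approximation.*

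So the bound $O(N_k)$ of Theorem 1(c) cannot be extended to all budgets.

## 7. Conclusion

The type-2 threshold measures the cost of estimation, and optimization can be much cheaper. On every network, most budgets need a number of RR sets that does not depend on $\epsilon$. On acyclic LT networks, every budget admits the ratio $1-1/e+1/\mathrm{polylog}(n)$ from nearly the fewest possible samples. Whether this extends to LT networks with cycles remains open. There the reverse walk stops when it meets itself, so it loses the Markov property that Lemmas 3–5 use.

## Appendix

### Proof of Lemma 2

Put $s=c_0\theta$, and call $k$ *tight* if $U_k-F_k\ge(1/e-s)U_k$. By (2), a tight $k$ satisfies $1/e-s\le e^{-1-1/(2k)}$, so $s\ge1/(8k)$. Thus $k\ge2$ for small $c_0$, and $1\le16sK$.

Apply (2) from $0$ to $i$, and from $i$ to $k$. For a tight $k$ and $0\le i\le k$ this gives
$$(e^{-i/k}-es)U_k\le U_k-F_i\le e^{-i/k}U_k. \tag{4}$$
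Let $k<k'$ be tight budgets in $[K,2K]$, and put $h=\lfloor k/2\rfloor$. Both $h/k$ and $h/k'$ lie in $[1/6,1/2]$. Using (4) for both budgets at $i=h$ and $i=2h$,
$$F_{2h}/F_h=1+e^{-h/k}+O(s)=1+e^{-h/k'}+O(s).$$
Hence $k'-k=O(sK)$. If a tight budget exists, their number is therefore at most $O(sK)+1=O(sK)$. This is at most $\theta K$ for small $c_0$. ∎

### Proof of Theorem 1

*(a)* The set $\hat S_k$ is independent of $\mathcal R'$. By Lemma 1, except with probability $\sum_t2\delta/(4t^2)<\delta$, every iteration satisfies
$$\sqrt{Nf(\hat S_k)}\ge\sqrt{\mathrm{Cov}_{\mathcal R'}(\hat S_k)}-b_t,\qquad \sqrt{N\mu_k}\le\sqrt{\mathrm{Cov}_{\mathcal R}(S^*_k)}+b_t\le\sqrt{U_k}+b_t.$$
The stopping test then implies $f(\hat S_k)\ge\alpha\mu_k$. The algorithm stops almost surely, because all coverage frequencies converge, $b_t/\sqrt N\to0$, and the ratio in (2) exceeds $\alpha$.

*(c)* We may assume $\theta\ge1/(2K)$, since this value already allows no exception. Take the least $N=2^t$ with $N\mu_K\ge Cd_K/(\epsilon+\theta)^2$, where $C$ is a large constant. Then $b_t^2=O(d_K+\ln C)$.

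At most $(en/K)^{2K}$ sets have size at most $2K$. By Lemma 1 there is $B=O(\sqrt{d_K+\ln C})$ with $B\geq b_t$ such that, with probability at least $1-\delta$, every such set $S$ has both $\sqrt{\mathrm{Cov}_{\mathcal R}(S)}$ and $\sqrt{\mathrm{Cov}_{\mathcal R'}(S)}$ within $B$ of $\sqrt{Nf(S)}$. On this event, every $k$ outside the exceptional set of Lemma 2 satisfies, for large $C$,
$$\sqrt{F_k}-\sqrt{\alpha U_k}\ge\tfrac12(\epsilon+c_0\theta)\sqrt{U_k}\ge\tfrac12(\epsilon+c_0\theta)\big(\sqrt{N\mu_K}-B\big)\ge4B. \tag{5}$$
Since $\sqrt{\mathrm{Cov}_{\mathcal R'}(\hat S_k)}\ge\sqrt{F_k}-2B$, the test succeeds. Finally $\mu_k\le2\mu_K$ and $d_K\le d_k$, so $N=O(N_k/(\epsilon+\theta)^2)$.

*(b)* Fix parameters attaining $T_2=N^{(2)}_{min}(\epsilon,\delta)$. Then $\alpha=(1-1/e)\frac{1-\epsilon_b}{1+\epsilon_a}$ and $\epsilon_b\le\epsilon/(1-1/e)<0.4$.

As in [1], we use Lemma 4 of [19]: if $Z$ is binomial with parameters $N$ and $p\le1/2$, and $0<u\le1/2$ and $u^2pN\ge3$, then $\Pr[Z\le(1-u)pN]\ge e^{-9u^2pN}$. Apply it with $p=\mu_k$, $u=1.2\epsilon_b$ and $N=\max\{T_2,\lceil3/(\epsilon_b^2\mu_k)\rceil\}$. By (1), $\delta\ge e^{-13\epsilon_b^2\mu_kN}$. For large $n$ we have $\delta<e^{-52}$, which forces $N=T_2$. Hence
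$$T_2\ge\frac{\ln(1/\delta)}{13\,\epsilon_b^2\,\mu_k}. \tag{6}$$

If $T_2\ge n^3\ln(1/\delta)$, the claim follows from (c) with $K=k$ and $\theta=1/(2k)$. Otherwise take $N=2^t\in[CT_2,2CT_2)$, so that $b_t^2=O(\ln(1/\delta)+\ln C)$. Put $m=Nf(\hat S_k)$.

With probability at least $1-2\delta$, neither event in (1) occurs and $\sqrt{\mathrm{Cov}_{\mathcal R'}(\hat S_k)}\ge\sqrt m-b_t$. Then (2) gives $m\ge\alpha N\mu_k$ and $\alpha U_k\le(1-\epsilon_b)m$. So the test succeeds if $\epsilon_b\sqrt m/2\ge3b_t$. By (6), this holds for large $C$. ∎

### Proof of Lemma 3

We use the switching idea behind Markov exchangeability [20]. Process the nodes in a topological order of the chain. At node $v$, take the sampled walks that visit $v$ and permute their continuations after $v$ uniformly at random. By the Markov property, each operation preserves the joint law of the $N$ walks. It also preserves all start and transition counts. So the number $Z'$ of final walks that meet $S$ is binomial with mean $Nf(S)$.

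Now condition on the original sample, and follow a uniformly chosen final walk. It has the empirical start distribution. When it reaches $v$, its next step is uniform among the recorded steps out of $v$, independently of its earlier steps. Later operations do not alter that step. It is therefore a walk of the empirical chain, and $N\hat f(S)=\mathbb E[Z'\mid\text{sample}]$. Jensen's inequality finishes the proof. ∎

### Proof of Lemma 4

We have $\mathbb Ef(S_1)=\mathbb E[1-(1-x(R)/k)^k]\ge\Phi(x)$. Suppose the first alternative fails. Since $\mu\ge1/n$, it follows that $\max\Phi\le(1-1/e+3\gamma)\mu$.

Let $O$ be an optimal set with indicator vector $o$. Put $Y=|R\cap O|$ and $Z=x(R)$. Since $\Phi(o)\ge(1-1/e)\mu+(e^{-1}-e^{-2})\Pr[Y\ge2]$,
$$\Pr[Y\ge2]=O(\gamma\mu). \tag{7}$$
The values $\Phi(x)$ and $\Phi(o)$ are within $\gamma\mu$ and $3\gamma\mu$ of the maximum. Hence
$$\mathbb E\big(e^{-Z/2}-e^{-Y/2}\big)^2=2\Phi\big(\tfrac{x+o}2\big)-\Phi(x)-\Phi(o)\le4\gamma\mu. \tag{8}$$

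*The sets $A$ and $O$ meet almost the same walks.* By (8), $\Pr[Y\ge1,Z\le1/2]=O(\gamma\mu)$. Also $|e^{-Z}-e^{-Y}|\le2|e^{-Z/2}-e^{-Y/2}|$. So (8) and Cauchy–Schwarz give $\mathbb E[1-e^{-Z};Y\ge1]\ge(1-1/e-4\sqrt\gamma)\mu$. Subtracting this from $\Phi(x)$ gives $\mathbb E[1-e^{-Z};Y=0]\le7\sqrt\gamma\,\mu$.

Given the walk, $A$ misses it with probability $\gamma^Z$, and $1-\gamma^Z\le\ln(1/\gamma)(1-e^{-Z})$. Consider the probability that the walk visits exactly one of the sets $A$ and $O$. Its expectation over $A$ is
$$\mathbb E[\gamma^Z;Y\ge1]+\mathbb E[1-\gamma^Z;Y=0]=O\big(\sqrt\gamma\,\ln(1/\gamma)\,\mu\big)=O\big(Q^{-12.5}\ln Q\cdot\mu\big).$$
Put $\beta=\eta/10$. By Markov's inequality, for large $C_0$ this probability is at most $\beta^2\mu$ with probability at least $0.99$ over $A$. Fix such an $A$. Then $f(W)\ge f(A)\ge(1-\beta^2)\mu\ge0.99\mu$.

*The restarted chain is nearly exact.* A walk that visits $W$ meets $O$ exactly once from its first visit to $W$ onward, unless one of four events occurs.

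1. It visits $W$ but not $A$. By the definition of $W$, this has probability at most $\beta f(W)$.
2. It visits $A$ but not $O$. This has probability at most $\beta^2\mu$.
3. It visits $O$ at least twice. By (7), this has probability $O(\gamma\mu)$.
4. It visits $O$ without having visited $W$ up to and including that step. At the first such step it has not met $A$, and it goes on to miss $A$ with probability more than $\beta$. So this event has probability at most $\beta^2\mu/\beta=\beta\mu$.

The sum of these bounds is at most $10\beta f(W)=\eta f(W)$. ∎

### Proof of Lemma 5

Let $O$ be a set of at most $k$ nodes that is visited exactly once with probability at least $1-\eta$. Delete from $O$ every node from which the walk visits another node of $O$ with probability more than $1/2$. Call the remaining set $O'$. The walk visits a deleted node with probability at most $2\eta$. So $Y=|R\cap O'|$ satisfies $\Pr[Y\ne1]\le3\eta$, and $\Pr[Y\ge2+j]\le2^{-j}\eta$ for $j\geq0$. Hence $\mathbb E(Y-1)^2=O(\eta)$.

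Let $z_v\in[0,2]$ be the expected number of nodes of $O'$ on a walk started at $v$, with $z_\bot=0$. Take
$$y=\mathbf 1_{O'},\qquad a_v=z_v,\qquad \psi_v=e^{2\pi \mathrm i z_v}/\sqrt{2\pi}\in\mathbb C.$$
Suppose $z_u-z_v=j+r$ with $j$ an integer and $r$ real. Then $T(u,v)=j+r-\sin(2\pi r)/(2\pi)$, so
$$|T(u,v)-j|\le\pi r^2,\qquad \rho(u,v)^2\le2\pi r^2. \tag{9}$$

By the Markov property, $M_t=y[0,t)+z_{X_t}=\mathbb E[Y\mid X_0,\dots,X_t]$ is a martingale with $M_L=Y$. For $t<t'$,
$$z_{X_t}-z_{X_{t'}}=y[t,t')-(M_{t'}-M_t),$$
and $y[t,t')$ is an integer. Also $z_{X_0}-z_{X_L}=1+(M_0-1)$. Unit intervals are dyadic, so (9) gives
$$\Xi\le\pi(M_0-1)^2+3\pi\sum_{[t,t']\text{ dyadic}}(M_{t'}-M_t)^2 .$$
Martingale increments are orthogonal. So each of the $\ell+1$ dyadic lengths contributes $\mathbb E(M_L-M_0)^2$ to the expectation of the sum. Finally,
$$\mathbb E(M_0-1)^2+\mathbb E(M_L-M_0)^2=\mathbb E(Y-1)^2=O(\eta).\qquad∎$$

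### Proof of Lemma 6

We use dyadic chaining, as in the Rademacher–Menshov inequality. Split $[t,t']$ into at most $2\ell$ consecutive dyadic intervals. Let $\rho_i$ be the distance between the states at the two ends of the $i$-th interval. Then
$$\rho(X_t,X_{t'})^2\le\Big(\sum_i\rho_i\Big)^2\le2\ell\sum_i\rho_i^2\le2\ell\,\xi[t,t').$$
By (3), $T(X_t,X_{t'})$ differs from the sum of $T$ over these intervals by at most $\sum_{i<j}\rho_i\rho_j\le\ell\,\xi[t,t')$.

Now halve each interval repeatedly, down to unit steps. By (3), a halving changes the sum by at most half the sum of the squared distances across the two halves. Then replace each $T(X_i,X_{i+1})$ by $y_{X_i}$. These changes are charged to distinct terms of $\xi[t,t')$. So the total error is at most $(\ell+1)\xi[t,t')\le2\ell\,\xi[t,t')$. The last claim follows from the case $t=0$, $t'=L$. ∎

### Proof of Lemma 7

Rounding $y$ down increases $\Xi$ by at most $n\sigma\le\eta$. From now on $y$ and $\Xi$ refer to the rounded solution, and still $\mathbb E\,\Xi=O(\ell\eta)$.

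Whatever the partitions are, a token passes each level independently with probability $1/Q$. So it is selected with probability $\sigma$. Before the final trimming, $\mathbb E|S|\le\sum_vy_v\le k$.

Fix a walk. Identify the token $(X_t,r)$ with its *position* $y[0,t)+r$. The positions are exactly $0,\sigma,\dots,y(R)-\sigma$. Let $\nu$ be the measure that places mass $2\ell\xi_t$ at the point $y[0,t+1)-\sigma/2$, for each $t<L$. Its total mass is at most $2\ell\,\Xi$.

Let $(u,r)$ and $(v,r')$ be tokens of the walk at positions $p$ and $q$. Write $\nu(p,q)$ for the mass between these positions. By Lemma 6 and the antisymmetry of $T$,
$$\rho(u,v)^2\le\nu(p,q),\qquad |T(u,v)+r'-r-(q-p)|\le\nu(p,q). \tag{10}$$

*Most tokens are regular.* Call $p$ *regular* if $\nu(p,q)\le\lambda|p-q|$ for every token $q$ of the walk. We use the Hardy–Littlewood covering argument. Each irregular token is an endpoint of a closed interval between two tokens whose mass exceeds $\lambda$ times its length. A minimal subfamily of these intervals with the same union covers each point at most twice. So its total length is at most $4\ell\,\Xi/\lambda$. An interval of length $h\ge\sigma$ contains at most $2h/\sigma$ tokens. Hence at most $8\ell\,\Xi/(\lambda\sigma)$ tokens are irregular.

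Let $P$ be the set of tokens with position less than $0.99$. By Lemma 6, $\sigma|P|\ge\min\{0.99,y(R)\}\ge0.99-2\ell\,\Xi$. So the number $g$ of regular tokens in $P$ satisfies $\sigma g\ge0.99-10\ell\,\Xi/\lambda$. Averaging over the walk, for large $C_0$,
$$\mathbb E[\sigma g]\ge0.99-O(\ell^3/Q^3)\ge0.97. \tag{11}$$

*A selected regular token is usually the only selected token of $P$.* Fix a regular $p=(u,r)\in P$, and condition on its selection. The partitions keep their distribution, and each $\phi_j(p)$ is uniform on $[0,s_{j+1})$. Call level $j$ *clean* if

- the ball of radius $\sqrt{\lambda s_j}$ about $u$ is not split, and
- $\phi_j(p)\in[3s_{j+2},\,s_{j+1}-3s_{j+2}]$.

A level fails to be clean with probability $O(1/Q)$. So all levels are clean with probability $1-O(J/Q)\ge0.99$.

Suppose they are, and let $q=(v,r')\in P$ be selected. We claim that
$$|q-p|\le s_j-2s_{j+1}\qquad\text{for }j=0,\dots,J. \tag{12}$$
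For $j=0$ this holds because $0.99\le1-2/Q$.

Assume (12) for some $j<J$. By (10) and regularity, $\rho(u,v)\le\sqrt{\lambda s_j}$, so $c_j(u)=c_j(v)$. By (3) and (10),
$$\phi_j(q)\equiv\phi_j(p)+(q-p)+\varepsilon_j\pmod{s_j},\qquad |\varepsilon_j|\le\lambda s_j+\Delta_j\sqrt{\lambda s_j}=(1+\ell Q)\lambda s_j\le s_{j+2}.$$
Since the level is clean, $\phi_j(p)+\varepsilon_j\in[2s_{j+2},\,s_{j+1}-2s_{j+2}]$. Thus the real number $\phi_j(p)+\varepsilon_j+(q-p)$ lies strictly between $-s_j+2s_{j+1}$ and $s_j-s_{j+1}$.

The token $q$ passes level $j$, so this number lies in $[0,s_{j+1})$ modulo $s_j$. By the bounds just shown, it lies in $[0,s_{j+1})$ itself. Therefore $|q-p|\le s_{j+1}-2s_{j+2}$, which proves (12). At $j=J$ we get $|q-p|<\sigma$, so $q=p$.

*Conclusion.* The events "$p$ is the only selected token of $P$" are disjoint. For regular $p$, each has probability at least $0.99\sigma$. By (11), the untrimmed set satisfies $\mathbb Ef(S)\ge0.99\cdot0.97>0.95$.

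A walk that meets $S$ also meets the trimmed set with probability at least $\min\{1,k/|S|\}\ge1-|S|/(4k)$. So trimming costs at most $\mathbb E|S|/(4k)\le1/4$, which leaves at least $0.7$. ∎

### Proof of Theorem 3

We use Feige's theorem [9, proof of Theorem 5.3]. Fix $\epsilon>0$. The input is a family $A_1,\dots,A_m$ of subsets of a universe $\mathcal U$, each of size $|\mathcal U|/k$. It is NP-hard to distinguish instances in which $k$ sets cover $\mathcal U$ from instances in which no $k$ sets cover more than a $1-1/e+\epsilon$ fraction.

Instances with bounded $k$ can be solved by enumeration. So we may assume that $k$ is large, and $o(1)$ refers to $k\to\infty$. Put $\beta=1/(320C)$ and $\epsilon=\beta/40$.

*The network.* Let $z=m|\mathcal U|$. Create $z$ *copies* of each set and $z^2$ *roots* for each element. Then $n\le z^4$, and copies form at most a $1/k$ fraction of the nodes. For each $i$, choose one copy of $A_i$ uniformly at random and call it *secret*. Join every copy of $A_i$ to all roots of the elements of $A_i$. These edges have probability $1$ from the secret copy and $1-\beta$ from the other copies.

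Suppose $k$ sets cover $\mathcal U$. Then $\mathrm{OPT}_k\ge(1-1/k)n$. We generate $\lceil2Ck\ln n\rceil$ RR sets and run the algorithm on them, aborting if it asks for more.

*The secret copies stay hidden.* For each $i$, the expected number of samples whose source is a root of an element of $A_i$ is at most $3C\ln n$. By the Chernoff bound, with probability $1-o(1)$ this number is at most $20C\ln n$ for every $i$. Fix such sources.

Call a copy of $A_i$ *perfect* if it belongs to all of these samples. Non-secret copies are perfect independently, each with probability at least
$$(1-\beta)^{20C\ln n}\ge n^{-40C\beta}\ge z^{-1/2}.$$
So with probability $1-o(1)$, every set has at least $\sqrt z/4$ perfect copies. Given the samples, each secret copy is uniform among the perfect copies of its set. The output then contains at most $4k/\sqrt z$ secret copies in expectation. Hence, with probability at least $1/3$, the output $S$ contains at most $k/4$ secret copies and satisfies $f(S)\ge1-1/e-\epsilon-o(1)$.

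*Extracting a cover.* Keep the secret copies in $S$. Keep each other copy in $S$ independently with probability $1-\beta$, and discard the roots. An element is covered by a kept copy with exactly the probability that the copies in $S$ activate a given root of that element. So the expected uncovered fraction of $\mathcal U$ is at most $1/e+\epsilon+o(1)$.

The expected number of kept copies is at most $(1-3\beta/4)k$. So with probability $1-o(1)$ at most $(1-\beta/2)k$ are kept. Complete them greedily to $k$ sets. Since a cover by $k$ sets exists, each greedy step multiplies the uncovered fraction by at most $1-1/k$. The expected uncovered fraction is now at most
$$(1/e+\epsilon)e^{-\beta/2}+o(1)\le1/e-3\epsilon .$$
By Markov's inequality, with constant probability we obtain $k$ sets that cover more than a $1-1/e+\epsilon$ fraction of $\mathcal U$. This can be checked, and it never happens on instances of the second kind. Repetition gives NP = RP. ∎
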